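# WORST-CASE LOSS FROM VARYING WEIGHTS IN OBLIQUE PROJECTION ALGORITHMS FOR INCONSISTENT PROBLEMS

Claude

*Autonomous unpublished manuscript*

The fully simultaneous algorithm with seminorm-induced oblique projections in $\mathbb R^n$ is studied for inconsistent problems, with varying diagonal weights and nonsummable relaxation parameters in $(0,1]$. Its loss is the upper limit of a proximity function along the iterates, divided by the infimum of that function. For weights within relative distance $\rho<1$ of a fixed system, the supremum of the loss over affine sets is exactly $(1-\rho^2)^{-n}$. For arbitrary closed convex sets the loss is at most $((1+\rho)/(1-\rho))^{10n}$, and polyhedra give at least $c_n(1-\rho)^{-2n}$ when $n\ge2$ and $\rho$ is near $1$. If the nonzero weights are only required to be at least $\epsilon$, the loss for the sum of squared distances is at most $\epsilon^{-10n}$. For every $\epsilon<1/2$, it can be exponential in $n$ already for two affine sets.

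## 1. Introduction

This paper starts from a difference between two theorems of Censor and Elfving [5] on projection algorithms whose weights are diagonal matrices. When the sets intersect, the weights may change at every step, provided that their nonzero entries stay above some $\epsilon>0$ and no set is abandoned [5, Theorem 3.3]. When the sets may be disjoint, the weights are fixed, and the iterates converge to a minimizer of a proximity function if there is one [5, Theorem 4.3].

How much of the second theorem survives if the weights change? Convergence cannot be expected, since different weights have different minimizers. Every fixed choice, however, minimizes the sum of squared distances to within a factor $1/\epsilon$. Is there such a guarantee for varying weights? Can it be independent of the geometry of the sets, and of the dimension? Are componentwise weights worse in this respect than scalar ones?

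We answer these questions for nonsummable relaxation parameters in $(0,1]$. After the preliminaries of Section 2, we show in Section 3 that the fully simultaneous algorithm asymptotically loses at most a factor $\epsilon^{-10n}$. This requires no regularity of the sets, no minimizer and no boundedness of the iterates. A similar bound holds for block iterations that use every set within a bounded number of steps.

The examples in Sections 4 and 5 show that exponential dependence on $n$ cannot be removed. For affine sets and weights within relative distance $\rho$ of a fixed system, the best possible factor is $(1-\rho^2)^{-n}$. For each $\epsilon<1/2$, two affine sets and periodic componentwise weights suffice for an exponential loss, whereas scalar weights on two affine sets lose at most a factor $2$. For polyhedra, with $n\ge2$ and $\rho\to1$, the exponent is at least twice that of the affine case.

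Earlier work addresses neighboring questions. Varying scalar weights for consistent problems are treated by Aharoni and Censor [1] and by Censor, Reem and Zaknoon [7]. Inconsistent problems with fixed weights are treated by Combettes [9] and, for component averaging, by Censor, Gordon and Gordon [6]; see the review [8]. For inconsistent problems with varying operators, the closest results known to us are the boundedness theorems of Aharoni, Duchet and Wajnryb [2] for hyperplanes and Meshulam [11] for affine sets, and their extensions [3, 12]. These bound the orbit in terms of the given sets. We bound the proximity function by a multiple of its infimum, uniformly over the sets.

The number $(1-\rho^2)^{-1}$ is the constant of Kantorovich's inequality [10], the familiar price of solving one least-squares problem with incorrect weights. Theorem 4.1 says that an iteration can pay this price once per dimension, and no more. The proof of Lemma 3.2 borrows the moving convex combination of earlier points from Zamani and Glineur [13], and ends with the standard trace bound for the rank. An additive analogue of our inequality (3.2) governs the subgradient method, whose last iterate in finite dimension is studied by Beretta et al. [4]. We claim no priority for Lemma 3.2 as a statement of geometry.

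## 2. Weight systems and proximity functions

Let $C_1,\dots,C_m\subseteq\mathbb R^n$ be nonempty closed convex sets, and let $\|\cdot\|$ be the Euclidean norm. For a nonnegative diagonal matrix $W$, write $|x|_W^2=\langle x,Wx\rangle$. A closed convex set $C$ is *directionally affine* with respect to $W\neq0$ if it is invariant under translation along every coordinate in which $W$ has a zero diagonal entry. In that case, exactly one point of $C$ minimizes $|x-\cdot|_W$ and agrees with $x$ in those coordinates [5, Proposition 2.5]. This point is the seminorm-induced oblique projection $P_C^W(x)$.

*Definition 2.1.* A *weight system* is a tuple $G=(G_1,\dots,G_m)$ of nonnegative diagonal matrices with $\sum_iG_i=I$, such that $C_i$ is directionally affine with respect to $G_i$ whenever $G_i\ne0$. It is *full* if no $G_i$ is zero, and *$\epsilon$-fair* if all its nonzero entries are at least $\epsilon$. For $0<\rho<1$, a system $G'$ is *$\rho$-close* to $G$ if $(1-\rho)G_i\le G_i'\le(1+\rho)G_i$ for all $i$.

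Terms with $G_i=0$ are omitted from sums involving projections. The proximity function of $G$ is
$$F_G(x)=\sum_i\big|x-P_{C_i}^{G_i}(x)\big|_{G_i}^2=\min_{y_i\in C_i}\sum_i|x-y_i|_{G_i}^2 .\tag{2.1}$$
We also use $D(x)=\sum_i\operatorname{dist}(x,C_i)^2$, which is $m$ times the proximity function for equal weights.

The vector $x-P_{C_i}^{G_i}(x)$ vanishes wherever the diagonal of $G_i$ does. Hence, if $G$ is $\epsilon$-fair and $G_i\neq0$,
$$\epsilon\operatorname{dist}(x,C_i)^2\le\big|x-P_{C_i}^{G_i}(x)\big|_{G_i}^2\le\operatorname{dist}(x,C_i)^2.\tag{2.2}$$
If $G'$ is $\rho$-close to $G$, then (2.1) gives
$$(1-\rho)F_G\le F_{G'}\le(1+\rho)F_G.\tag{2.3}$$

*Algorithm 2.2* (see [5, Algorithm 3.2]). Given $x^0\in\mathbb R^n$ and weight systems $G^k$, compute
$$x^{k+1}=x^k-\lambda_k\sum_iG_i^k\Big(x^k-P_{C_i}^{G_i^k}(x^k)\Big).\tag{2.4}$$

Throughout, $0<\lambda_k\le1$ and $\sum_k\lambda_k=\infty$. If $\inf f>0$, the *loss* of a run for the function $f$ is $\limsup_kf(x^k)/\inf f$.

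The next proposition collects the standard gradient-method estimates in the form we need.

**PROPOSITION 2.3.** *Let $G$ be a weight system, let $g=\sum_iG_i(x-P_{C_i}^{G_i}(x))$, and let $x^+=x-\lambda g$ with $0<\lambda\le1$. For all $z$,*
$$\langle g,x-z\rangle\ge F_G(x)-\sqrt{F_G(x)F_G(z)},\tag{2.5}$$
$$0\le F_G(z)-F_G(x)-2\langle g,z-x\rangle\le\|z-x\|^2,\tag{2.6}$$
$$\|x^+-z\|^2\le\|x-z\|^2-\lambda\big(F_G(x^+)-F_G(z)\big).\tag{2.7}$$
*Moreover, $F_G$ is convex, $\nabla F_G(x)=2g$, $\|g\|^2\le F_G(x)$, and $F_G(x^+)\le F_G(x)$.*

*Proof.* Let $p_i$ and $p_i'$ be the projections of $x$ and $z$. Optimality of $p_i$ gives $\langle G_i(x-p_i),p_i'-p_i\rangle\le0$. Therefore
$$\langle g,x-z\rangle\ge F_G(x)-\sum_i\langle G_i(x-p_i),z-p_i'\rangle,$$
and the Cauchy–Schwarz inequality yields (2.5).

The left inequality in (2.6) follows from (2.5) and the arithmetic–geometric mean inequality. The right one follows by taking $y_i=p_i$ in formula (2.1) for $F_G(z)$. Together they give convexity and the gradient, and the choice $z=x-g$ gives $\|g\|^2\le F_G(x)$.

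The choice $z=x^+$ gives $F_G(x^+)\le F_G(x)-\lambda\|g\|^2$. Expanding the square and using the left inequality in (2.6), we get
$$\|x^+-z\|^2\le\|x-z\|^2-\lambda\big(F_G(x)-\lambda\|g\|^2-F_G(z)\big).$$
These two estimates prove (2.7). □

In particular, after $N$ steps with the same $G$ and $\lambda$,
$$F_G(x^N)\le F_G(z)+\frac{\|x^0-z\|^2}{\lambda N}\qquad\text{for all }z.\tag{2.8}$$

## 3. The algorithm with varying weights for general convex sets

This section establishes the following guarantees.

**THEOREM 3.1.** *Let $\{x^k\}$ be generated by Algorithm 2.2.*

(i) *If every $G^k$ is $\rho$-close to a weight system $G$, then*
$$\limsup_kF_G(x^k)\le\Big(\frac{1+\rho}{1-\rho}\Big)^{10n}\inf F_G.$$

(ii) *If every $G^k$ is full and $\epsilon$-fair, then $\limsup_kD(x^k)\le\epsilon^{-10n}\inf D$.*

(iii) *Suppose that every $G^k$ is $\epsilon$-fair, that $\lambda_k\ge\underline\lambda>0$, and that for each $i$ we have $G_i^k\ne0$ at least once in any $s$ consecutive steps. Then*
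$$\limsup_kD(x^k)\le\kappa^{10n+1}\inf D,\qquad\kappa=8s(ms+1/\epsilon)/\underline\lambda.$$

The dimension enters through a bound on how many steps a sequence can take without moving away from any of its earlier points.

**LEMMA 3.2.** *Let $y_0,\dots,y_L$ be distinct points of $\mathbb R^n$ such that $\|y_{j+1}-y_i\|\le\|y_j-y_i\|$ whenever $0\le i<j<L$. Then $L\le10n$.*

*Proof.* Write $y_{j+1}-y_j=\ell_jb_j$ with $\ell_j>0$ and $\|b_j\|=1$. The hypothesis says that
$$\mu_{ij}:=\langle b_j,y_i-y_j\rangle-\ell_j/2\ge0\qquad(i<j<L).$$
We first prove that
$$\sum_{j>i}\mu_{ij}^2\le\ell_i^2.\tag{3.1}$$
Fix $i$. Put $c_i=1$ and $c_j=\mu_{ij}/\ell_j$ for $i<j<L$. For $i<j\le L$, define
$$W_j=\sum_{h=i}^{j-1}c_h,\qquad u_j=\sum_{h=i}^{j-1}c_h(y_h-y_j).$$
Then $u_{j+1}=u_j-W_{j+1}\ell_jb_j$, and
$$\langle u_j,b_j\rangle=\sum_{h=i}^{j-1}c_h(\mu_{hj}+\ell_j/2)\ge\mu_{ij}+W_j\ell_j/2.$$
Consequently,
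$$\|u_j\|^2-\|u_{j+1}\|^2\ge W_{j+1}\ell_j(2\mu_{ij}-c_j\ell_j)=W_{j+1}\ell_j\mu_{ij}\ge\mu_{ij}^2.$$
Since $\|u_{i+1}\|=\ell_i$, summation gives (3.1).

For $j\ge i+2$, the number $\ell_i\langle b_i,b_j\rangle=\mu_{i+1,j}-\mu_{ij}$ is a difference of nonnegative numbers. Its square is thus at most $\mu_{i+1,j}^2+\mu_{ij}^2$. Put $t_i=\ell_{i+1}/\ell_i$. Using (3.1), and bounding the term $j=i+1$ by $1$, we obtain
$$\sum_{j>i}\langle b_i,b_j\rangle^2\le2+t_i^2\qquad(0\le i\le L-2).$$
All points after $y_i$ lie within distance $\ell_i$ of it, so $t_i\le2$ and $t_it_{i+1}\le2$. These inequalities imply $t_i^2+t_{i+1}^2\le5$. Pairing consecutive terms gives $\sum_it_i^2\le5L/2$.

The Gram matrix of $b_0,\dots,b_{L-1}$ has trace $L$ and rank at most $n$. The Cauchy–Schwarz inequality for its eigenvalues now gives
$$\frac{L^2}{n}\le\sum_{i,j}\langle b_i,b_j\rangle^2\le L+2\Big(2L+\frac{5L}2\Big)=10L.\qquad\square$$

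**PROPOSITION 3.3.** *Let $f:\mathbb R^n\to[0,\infty)$, $\kappa\ge1$, and $\tau_k>0$ with $\sum_k\tau_k=\infty$. If*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tau_k\big(f(x^{k+1})-\kappa f(z)\big)\tag{3.2}$$
*for all $k$ and $z$, then $\limsup_kf(x^k)\le\kappa^{10n}\inf f$.*

*Proof.* Taking $z=x^k$ shows that $f(x^{k+1})\le\kappa f(x^k)$.

Now fix $z$ and $\beta>f(z)$. Summing (3.2) shows that $f(x^{k_0})\le\kappa\beta$ for some $k_0$. Put $M=10n$, and suppose that $f(x^N)>\kappa^M\beta$ for some $N\geq k_0$.

For $1\le j\le M$, let $k_j$ be the last index in $[k_0,N]$ with $f(x^{k_j})\le\kappa^j\beta$. Then $k_1\le\dots\le k_M<N$. Since $f(x^{k_j+1})>\kappa^j\beta$, we also have $f(x^{k_j})>\kappa^{j-1}\beta$. The points
$$y_0=z,\qquad y_j=x^{k_j}\ \ (1\le j\le M),\qquad y_{M+1}=x^N$$
therefore have strictly increasing values of $f$, and so are distinct.

If $i<j\le M$ and $k_j\le k<N$, then $f(x^{k+1})>\kappa^j\beta\ge\kappa f(y_i)$. By (3.2), step $k$ does not increase the distance to $y_i$. Hence the hypothesis of Lemma 3.2 holds with $L=10n+1$, a contradiction. Thus $f(x^N)\le\kappa^{10n}\beta$ for all $N\ge k_0$, and $\beta$ can be taken arbitrarily close to $\inf f$. □

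*Proof of Theorem 3.1.* In case (i), inequalities (2.3) and (2.7) give (3.2) with $f=F_G$, $\tau_k=(1-\rho)\lambda_k$ and $\kappa=(1+\rho)/(1-\rho)$. In case (ii), inequalities (2.2) and (2.7) give it with $f=D$, $\tau_k=\epsilon\lambda_k$ and $\kappa=1/\epsilon$.

For (iii), put $\phi_k=F_{G^k}(x^k)$. Proposition 2.3 and (2.2) give $\|x^{k+1}-x^k\|^2\le\phi_k$ and
$$\|x^{k+1}-z\|^2-\|x^k-z\|^2\le-\lambda_k\Big(\phi_k-2\sqrt{\phi_kD(z)}\Big)\le-\tfrac12\underline\lambda\phi_k+2D(z).$$
Let $E=\phi_k+\dots+\phi_{k+s-1}$. Any two of the points $x^k,\dots,x^{k+s}$ are within distance $\sqrt{sE}$. For each $i$, choose one of these $s$ steps, $h(i)$, at which $C_i$ is used. By (2.2), $\sum_i\operatorname{dist}(x^{h(i)},C_i)^2\le E/\epsilon$. Hence $D(x^l)\le2(ms+1/\epsilon)E$ for $k\le l\le k+s$.

With $\kappa$ as in (iii), it follows for these $l$ that
$$\|x^{k+s}-z\|^2\le\|x^k-z\|^2-\frac{2s}{\kappa}\big(D(x^l)-\kappa D(z)\big).$$
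Taking $l=k+s$, we can apply Proposition 3.3 to $x^0,x^s,x^{2s},\dots$. Taking $z=x^k$ gives $D(x^l)\le\kappa D(x^k)$, which covers the intermediate iterates. □

In (iii), it would not suffice to use every set infinitely often. For the lines $x_2=0$, $x_2=1-\theta x_1$ and $x_1=0$, we have $\inf D\le1$. Long stretches of alternating projections onto the first two lines approach $(1/\theta,0)$, where $D=\theta^{-2}$.

## 4. Analysis of the fully simultaneous algorithm for affine sets

Affine sets include the linear systems solved by component averaging. For them, the worst loss can be found exactly.

**THEOREM 4.1.** *Let $n\geq1$ and $0<\rho<1$.*

(i) *If the sets are affine and every $G^k$ is $\rho$-close to a weight system $G$, then every sequence generated by Algorithm 2.2 satisfies*
$$\limsup_kF_G(x^k)\le(1-\rho^2)^{-n}\min F_G.$$

(ii) *Let $\lambda_k\equiv\lambda\in(0,1]$ and $c<(1-\rho^2)^{-n}$. There are affine sets with empty intersection, a full weight system $G$, and a periodic sequence of systems $\rho$-close to $G$, such that the loss for $F_G$ exceeds $c$ from every starting point.*

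*Proof of (i).* Projections onto affine sets are affine maps, so all proximity functions are nonnegative quadratic polynomials. Iteration (2.4) is a gradient step, and may be written in any orthonormal coordinates. Choose them, with the origin at a minimizer, so that
$$F_G(x)=F^*+\sum_{j=1}^d\alpha_jx_j^2,\qquad0<\alpha_1\le\dots\le\alpha_d\le1,\quad d\le n.$$
The bound $\alpha_d\le1$ comes from (2.6). Put $u_0=\sqrt{F^*}$ and $u_j=\sqrt{\alpha_j}\,x_j$ for $1\le j\le d$, so that $F_G=\|u\|^2$.

By (2.3), $|F_{G^k}-F_G|\le\rho\|u\|^2$. This polynomial is therefore independent of $x_{d+1},\dots,x_n$. It equals $\langle E_ku,u\rangle$ for a symmetric matrix $E_k$ with $\|E_k\|\le\rho$. Indeed, this follows by homogenization if $F^*>0$, while if $F^*=0$ the bound excludes constant and linear terms.

One step thus reads
$$u_j^+=(1-\lambda_k\alpha_j)u_j-\lambda_k\alpha_j(E_ku)_j\qquad(1\le j\le d).$$
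By convexity of the square,
$$\frac{(u_j^+)^2}{\alpha_j}\le\frac{u_j^2}{\alpha_j}-\lambda_ku_j^2+\lambda_k(E_ku)_j^2.\tag{4.1}$$
Let $V_j=\sum_{l\ge j}u_l^2/\alpha_l$ and $S_j=\sum_{l=0}^ju_l^2$. Sum (4.1) over the indices from $j$ to $d$. Using $\|E_ku\|^2\le\rho^2\|u\|^2$ and $\sum_{l\ge j}u_l^2\ge\alpha_jV_j$, we get
$$V_j^+\le\big(1-\lambda_k(1-\rho^2)\alpha_j\big)V_j+\lambda_k\rho^2S_{j-1}.$$
Since $\sum_k\lambda_k=\infty$, this recursion implies
$$\limsup\alpha_jV_j\le\frac{\rho^2}{1-\rho^2}\limsup S_{j-1}.$$
As $u_j^2\le\alpha_jV_j$, it follows that $\limsup S_j\le(1-\rho^2)^{-1}\limsup S_{j-1}$. Finally, $S_0=F^*$ and $S_d=F_G$. □

For the examples, we first construct the residual vectors through which the iterates are to pass.

*Definition 4.2.* A *$\rho$-cascade* of length $d$ and width $q$ consists of vectors $r^0,\dots,r^d\in\mathbb R^q$ and diagonal matrices $B_1,\dots,B_d$, with diagonal entries in $[1-\rho,1+\rho]$, such that:

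(i) $\|r^0\|=1$ and $B_jr^j=r^{j-1}$ for all $j$;

(ii) $r^0$ and the differences $\delta^j=r^j-r^{j-1}$ are nonzero and mutually orthogonal.

Its *gain* is $\|r^d\|^2$, and its *peak* is $\max_i(r_i^d)^2$.

**PROPOSITION 4.3.** (i) *For every $d\geq1$ there is a $\rho$-cascade of length $d$, width at most $(d+1)(d+2)/2$ and gain $(1-\rho^2)^{-d}$, in which $\delta^1$ has no zero entry. For $d=1$ there is one of width $2$ and peak $1/(2(1-\rho))$.*

(ii) *Two $\rho$-cascades of lengths $d,d'$, widths $q,q'$ and peaks $\gamma,\gamma'$ yield one of length $d+d'$, width $q+q'-1$ and peak at least $\gamma\gamma'$.*

*Proof.* (i) Index the coordinates by $\omega\in\{-1,1\}^d$, and put
$$p_\omega=\prod_{l=1}^d\frac{1+\rho\omega_l}2,\qquad\pi_j(\omega)=\prod_{l=1}^j\frac1{1+\rho\omega_l},$$
$$r_\omega^j=\sqrt{p_\omega}\,\pi_j(\omega),\qquad(B_j)_{\omega\omega}=1+\rho\omega_j.$$
Under the probability $p$, the factors $(1+\rho\omega_l)^{-1}$ are independent, with mean $1$ and second moment $(1-\rho^2)^{-1}$. Hence
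$$\langle r^i,r^j\rangle=(1-\rho^2)^{-\min(i,j)}.$$
This gives the orthogonality and the gain. The peak for $d=1$ is read off at $\omega_1=-1$.

The Gram matrix equals $\sum_\omega p_\omega\pi(\omega)\pi(\omega)^T$, where $\pi=(\pi_0,\dots,\pi_d)$. By Carathéodory's theorem for cones, we can replace $p$ by nonnegative coefficients, at most $(d+1)(d+2)/2$ of them positive, without changing this matrix. We keep only the corresponding coordinates.

(ii) Let the vectors of the two cascades be $r^j$ and $\tilde r^j$, and let the first attain its peak in coordinate $i$. Replace that coordinate by a block of size $q'$.

For $j\le d$, fill the block with $r_i^j\tilde r^0$, and repeat the entry $(B_j)_{ii}$ along it. This preserves inner products. At index $d+j$, fill the block with $r_i^d\tilde r^j$ and leave the other coordinates as in $r^d$. Use the $j$th matrix of the second cascade on the block, and the identity elsewhere.

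The new differences are supported in the block, and are orthogonal to $\tilde r^0$ and to each other. All conditions of Definition 4.2 follow. □

For a cascade, put $r(u)=r^0+\sum_{j=1}^du_j\delta^j$, and let $\mathbf 1_j\in\mathbb R^d$ consist of $j$ ones followed by zeros. We have $r(\mathbf 1_j)=r^j$ and $\langle B_jr^j,\delta^l\rangle=\langle r^{j-1},\delta^l\rangle=0$ for $l\ge j$. Hence
$$\mathbf 1_j=\operatorname{argmin}\{\langle B_jr(u),r(u)\rangle\mid u_1=\dots=u_{j-1}=1\}.\tag{4.2}$$
The next proposition makes the algorithm perform such constrained minimizations in turn, by giving the coordinates very different speeds.

**PROPOSITION 4.4.** *Let $1\le d\le n$, $\lambda_k\equiv\lambda\in(0,1]$, and*
$$\Theta=\operatorname{diag}(\theta_1,\dots,\theta_n)=\operatorname{diag}(\theta^d,\theta^{d-1},\dots,\theta,1,\dots,1).$$
*For each small $\theta>0$, let sets and weight systems $G^{(1)},\dots,G^{(d)}$ be given with $F_{G^{(j)}}(x)=f_{j,\theta}(\Theta x)$. Assume that the $f_{j,\theta}$ are quadratic polynomials which converge, as $\theta\to0$, to polynomials $f_j$ with positive definite Hessians. Let $\xi^1$ minimize $f_1$. For $j>1$, let $\xi^j$ minimize $f_j$ among the points sharing their first $j-1$ coordinates with $\xi^{j-1}$.*

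*Use $G^{(j)}$ for $N_j=\lceil\theta^{-1}\theta_j^{-2}\rceil$ steps, for $j=1,\dots,d$ in turn, and repeat periodically. For every $\eta>0$ and all sufficiently small $\theta$, every run satisfies $\|\Theta x^k-\xi^d\|\le\eta$ at the end of all but finitely many periods.*

*Proof.* Consider stage $j$, and let $u$ and $u'$ be the values of $\Theta x$ at its beginning and end. Let $\theta\to0$. Assume that $u$ stays bounded and, if $j>1$, that $u\to\xi^{j-1}$. We show that $u'\to\xi^j$.

The function $f_{j,\theta}$ does not increase during the stage, so the scaled iterates stay uniformly bounded. In one step, their $i$th coordinate changes by $-\frac\lambda2\theta_i^2\partial_if_{j,\theta}=O(\theta_i^2)$. For $i<j$, the total change is $O(N_j\theta_i^2)=O(\theta)$.

Let $v$ have the first $j-1$ coordinates of $u$ and the remaining coordinates of $\xi^j$. Then $v\to\xi^j$ and $\|\Theta^{-1}(u-v)\|^2=O(\theta_j^{-2})$. By (2.8),
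$$f_{j,\theta}(u')\le f_{j,\theta}(v)+O(\theta).$$
Every limit point of $u'$ therefore solves the minimization that defines $\xi^j$. Hence $u'\to\xi^j$.

Applying this to the stages in turn shows that, for small $\theta$, one period maps the closed set $\{x\mid\|\Theta x-\xi^d\|\le\eta/2\}$ into itself. Each step is an affine map with symmetric linear part $I-\frac\lambda2\nabla^2F_{G^{(j)}}$. Its eigenvalues lie in $[0,1)$, by (2.6) and positive definiteness. The period map is thus a strict contraction. Its fixed point lies in the invariant set and attracts every run. □

*Proof of Theorem 4.1(ii).* Take the cascade of Proposition 4.3(i) with $d=n$. For $1\le i\le q$, define
$$a_i=(\theta_j\delta_i^j)_{j=1}^n\neq0,\qquad C_i=\{x\mid r_i^0+\langle a_i,x\rangle=0\},$$
$$G_i=\|a_i\|^2I,\qquad G_i^{(j)}=(B_j)_{ii}G_i.$$
In each system, give the remaining weight to $C_{q+1}=\mathbb R^n$. As in the proof of [5, Theorem 3.6], this set acts as an underrelaxation. For small $\theta$ we have $\sum_i\|a_i\|^2\le1/2$, and then each $G^{(j)}$ is $\rho$-close to $G$.

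With $u=\Theta x$, we have
$$F_G=\|r(u)\|^2,\qquad F_{G^{(j)}}=\langle B_jr(u),r(u)\rangle,\qquad\min F_G=1.$$
By (4.2), Proposition 4.4 applies with $\xi^j=\mathbf 1_j$. At $u=\mathbf 1_n$, the value of $F_G$ is $(1-\rho^2)^{-n}$. Taking $\eta$ and then $\theta$ small completes the proof. □

This example uses scalar weights and many sets. Componentwise weights produce an exponential loss with only two sets, because the entries of $B_j$ can be assigned to coordinates instead of to sets.

**THEOREM 4.5.** *Let $0<\epsilon<1/2$ and $\lambda_k\equiv\lambda\in(0,1]$. There is an integer $n_0=n_0(\epsilon)$ with the following property. For every $n\ge3$ there are two disjoint affine sets in $\mathbb R^n$ and a periodic sequence of $\epsilon$-fair weight systems, all matrices being positive definite, such that the loss for $D$ is at least*
$$\max\big\{(16\epsilon)^{-\lfloor(n-1)/2\rfloor},\ 2^{\lfloor n/n_0\rfloor}\big\}$$
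*from every starting point.*

*Proof.* Define $\rho$ by $(1-\rho)/(1+\rho)=4\epsilon(1-\epsilon)$, and take any $\rho$-cascade of length $d$ and width $q$. The diagonal entries of $B_j/(4(1+\rho))$ lie in $[\epsilon(1-\epsilon),1/4]$. Hence there are diagonal matrices $\Gamma_j$, with diagonal entries in $[\epsilon,1/2]$, such that
$$\Gamma_j(I-\Gamma_j)=\frac{B_j}{4(1+\rho)}.$$
Let $A$ have columns $\theta_j\delta^j$, $1\le j\le d$. In $\mathbb R^d\times\mathbb R^q$, put
$$C_1=\{(x,y)\mid y=r^0+Ax\},\qquad C_2=\{(x,y)\mid y=0\},$$
$$G_1^{(j)}=\operatorname{diag}(\tfrac12I,\Gamma_j),\qquad G_2^{(j)}=I-G_1^{(j)}.$$
The distance between the two sets is $1$, so $\min D=1/2$.

Write $u_j=\theta_jx_j$ and $w=y-r(u)$. The term of $F_{G^{(j)}}$ belonging to $C_1$ is
$$\min_h\Big(\tfrac12\|h\|^2+|w-Ah|_{\Gamma_j}^2\Big)=\big\langle(\Gamma_j^{-1}+2AA^T)^{-1}w,w\big\rangle.$$
As $\theta\to0$ we have $A\to0$. In the variables $(u,y)$, the function $F_{G^{(j)}}$ therefore tends to
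$$f_j=|y-r(u)|_{\Gamma_j}^2+|y|_{I-\Gamma_j}^2=\|y-\Gamma_jr(u)\|^2+\frac{\langle B_jr(u),r(u)\rangle}{4(1+\rho)}.$$
Its Hessian is positive definite. By (4.2), Proposition 4.4 applies with $\xi^j=(\mathbf 1_j,\Gamma_jr^j)$.

In the same variables, $D$ tends to $\|y-r(u)\|^2+\|y\|^2\ge\|r(u)\|^2/2$. For small $\theta$, the loss thus exceeds any prescribed number below the gain of the cascade. The example extends to every $n\ge d+q$ by adding coordinates that are unconstrained in both sets and have weights $1/2$.

It remains to choose the cascade. The one of length $1$ and width $2$ has peak
$$\frac1{2(1-\rho)}=\frac14+\frac1{16\epsilon(1-\epsilon)}>\frac1{16\epsilon}.$$
Combining $d$ copies by Proposition 4.3(ii) gives length $d$, width $d+1$ and gain greater than $(16\epsilon)^{-d}$. The choice $d=\lfloor(n-1)/2\rfloor$ proves the first bound.

For the second, choose $d_0$ with $(1-\rho^2)^{-d_0}\ge3q_0$, where $q_0=(d_0+1)(d_0+2)/2$. Proposition 4.3(i) then gives a cascade with peak at least $3$. Put $n_0=d_0+q_0$ and combine $\lfloor n/n_0\rfloor$ copies. If $n<n_0$, the second bound is trivial. □

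Theorems 3.1(ii) and 4.5 show that, for $n\ge3$ and $\epsilon\le1/32$, the worst loss for $D$ under full $\epsilon$-fair weights is $\epsilon^{-\Theta(n)}$, with absolute constants in the exponent.

*Remark 4.6.* For two disjoint affine sets and full $\epsilon$-fair *scalar* weights, the loss for $D$ is at most $2$. Indeed, the shortest vector $v$ between the sets is orthogonal to both of their direction spaces, so the iteration splits along $\mathbb Rv\oplus v^\perp$. The first component approaches the interval of length $\|v\|$ between the sets. The second follows the algorithm for a consistent problem, whose distances tend to zero by Theorem 3.1(ii). Hence $\limsup_kD(x^k)\le\|v\|^2=2\min D$.

## 5. A larger loss for polyhedral sets

The affine bound of Theorem 4.1 does not extend to general convex sets.

**THEOREM 5.1.** *For every $n\ge2$ there are $c_n>0$ and $\rho_n<1$ with the following property. If $\rho_n\le\rho<1$ and $\lambda_k\equiv\lambda\in(0,1]$, there are polyhedra in $\mathbb R^n$ with empty intersection, a full weight system $G$, and a periodic sequence of systems $\rho$-close to $G$, such that the loss for $F_G$ is at least $c_n(1-\rho)^{-2n}$ from every starting point.*

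We first construct a path for the iterates to follow. For an edge from $a$ to $b\ne a$, let
$$H(a,b)=\{x\mid\langle b-a,x-b\rangle\ge0\}.$$
Every point of the edge has orthogonal projection $b$ onto this half-space.

*Definition 5.2.* Let a polygonal path starting at $z^0$ be divided into consecutive arcs $\gamma_1,\dots,\gamma_L$. Let $K_j$ be the convex hull of $z^0$ and the first $j$ arcs, and let $K_{-1}=\varnothing$. The path is *admissible* if $K_{j-2}\subseteq H(a,b)$ for every $j$ and every edge $(a,b)$ of $\gamma_j$.

**PROPOSITION 5.3.** *For $n\ge2$ there is an admissible path in $\mathbb R^n$ with $L=2n$ arcs whose endpoint is not in $K_{L-1}$.*

*Proof.* Call an admissible path with $L$ arcs in $\mathbb R^{n-1}\times\mathbb R$ *ready* if it has the following properties:

(a) $K_{L-1}\subseteq\mathbb R^{n-1}\times\{0\}$, and all vertices have nonnegative last coordinate;

(b) its endpoint is $(p,h)$ with $h>0$;

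(c) some unit vector $u$ satisfies $\langle u,x\rangle\le\langle u,p\rangle$ for all $(x,t)\in K_L$.

In the plane, the path with $\gamma_1:(0,0)\to(2,0)$ and $\gamma_2:(2,0)\to(1,1)\to(0,1)$ is ready, with $u=-1$.

We extend a ready path by two arcs,
$$\gamma_{L+1}:(p,h)\to(p+2\sigma u,h/2)\to(p+2\sigma u,0),$$
$$\gamma_{L+2}:(p+2\sigma u,0)\to(p+\sigma u,-\sigma').$$
For the first new edge, the inner product defining $H$ equals $h^2/4+O(\sigma)$ on $K_{L-1}$. It is positive once $\sigma>0$ is small. The half-space of the second edge is $\{t\le0\}$, which contains $K_{L-1}$. For the third edge and $(x,t)\in K_L$, property (c) shows that the inner product is at least $\sigma^2-\sigma'(t+\sigma')$. It is strictly positive once $\sigma'>0$ is small.

The extended path is therefore admissible. Its endpoint is its only vertex with negative last coordinate, so it lies outside $K_{L+1}$.

Now embed the extended path in $\mathbb R^n\times\{0\}$, and raise its endpoint slightly in the new coordinate. The strict inequality for the last edge persists. The resulting path is ready in $\mathbb R^{n+1}$, with $u$ equal to minus the $n$th basis vector. We thus obtain four arcs in the plane and two more in each further dimension. □

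*Proof of Theorem 5.1.* Take the path of Proposition 5.3, with vertices $z^0,\dots,z^T$ and diameter $R$. Put $\delta=\operatorname{dist}(z^T,K_{L-1})>0$. We define $M=T+2$ sets and give each a level $\nu_i$:

- $C_t=H(z^{t-1},z^t)$, of level $j-1$, if the $t$th edge belongs to $\gamma_j$;
- $C_{T+1}=K_{L-1}$, of level $L$;
- $C_M=\{z^0\}$, of level $0$.

Every set meets the path, and a set of level $\nu$ contains $K_{\nu-1}$. In particular, the $t$th edge lies in all sets of level at least $\nu_t+2$.

Let $\eta\in(0,1)$ be a small number, to be chosen in terms of the path alone. Assume $\rho\ge1-\eta$, and put $Q=\eta/(1-\rho)\ge1$. The system $G$ gives $C_i$ the scalar weight $w_i=Q^{\nu_i}/Z$, where $Z$ is chosen so that $\sum_{i=1}^Mw_i=1/2$. It gives weight $1/2$ to an additional set $\mathbb R^n$.

In *stage $t$*, the set $C_t$ keeps its weight $w_t$, every other $C_i$ receives $(1-\rho)w_i$, and $\mathbb R^n$ receives the remainder. These systems are $\rho$-close to $G$. One period consists of stage $M$, followed by stages $1,\dots,T$.

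Consider stage $t\le T$, and put $\beta=\lambda w_t$. One step is a convex combination of orthogonal projections, and so is nonexpansive. On the $t$th edge, it differs from the map $x\mapsto x+\beta(z^t-x)$ by at most
$$\lambda(1-\rho)MR\,Q^{\nu_t+1}/Z=MR\eta\beta.$$
Run this stage for $\lceil\beta^{-1}\ln(1/\eta)\rceil$ steps. Comparing the $l$th iterate with the point $z^t+(1-\beta)^l(z^{t-1}-z^t)$ of the edge gives
$$\|x_{\rm end}-z^t\|\le\|x_{\rm start}-z^{t-1}\|+MR\eta\big(1+\ln(1/\eta)\big)+R\eta.\tag{5.1}$$

In stage $M$, the proximity function is at least $\|x-z^0\|^2/Z$. Only sets of level $0$ can miss $z^0$, so its value at $z^0$ is at most $\eta MR^2/Z$. Run this stage for $\lceil Z/(\lambda\eta)\rceil$ steps. Then (2.8) gives
$$\|x_{\rm end}-z^0\|^2\le\eta MR^2+\eta\|x_{\rm start}-z^0\|^2.\tag{5.2}$$

By (5.1) and (5.2), a period that starts at distance $a$ from $z^T$ ends at distance at most $\sqrt\eta\,a+\psi(\eta)$. Here $\psi$ depends only on the path, and $\psi(\eta)\to0$ as $\eta\to0$. Fix $\eta$ so that $\psi(\eta)/(1-\sqrt\eta)<\delta/2$, and put $\rho_n=1-\eta$. All sufficiently late periods then end within $\delta/2$ of $z^T$. The term of $F_G$ belonging to $C_{T+1}$ yields
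$$\limsup_kF_G(x^k)\ge\frac{Q^L\delta^2}{4Z}.$$
On the other hand, $\inf F_G\le F_G(z^0)\le MR^2/Z$. This infimum is positive because $C_M=\{z^0\}$ has positive distance from $C_1$. Since $L=2n$, the theorem follows with $c_n=\delta^2\eta^{2n}/(4MR^2)$. □

For general convex sets and fixed $n\geq2$, the growth exponent of the worst loss as $\rho\to1$ thus lies between $2n$ and $10n$. We have not determined its exact value.

Our examples use widely separated scales and long periods, and they concern the upper limit only. Summing (3.2) and using convexity shows that, in cases (i) and (ii) of Theorem 3.1, the averages $\sum_{k<N}\lambda_kx^{k+1}/\sum_{k<N}\lambda_k$ lose at most $(1+\rho)/(1-\rho)$ and $1/\epsilon$, respectively. Averaging therefore restores a dimension-free guarantee that the iterates themselves do not have.
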